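\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hilb}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ub}{\mathcal{U}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[Thermalization of overlapping SYK models]{Eigenstate thermalization for SYK models with partial interactions in the $\varepsilon$-free regime}
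\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a finite sum of independent Gaussian SYK Hamiltonians of even order whose fermion sets overlap along a connected graph. The overlap parameters are assumed to grow faster than $\log n$, where $n$ is the size of each system, so that the terms are asymptotically $\varepsilon$-free. We show that the limiting density of states is continuous. On every compact set of energies where it is positive, we prove the strong eigenstate thermalization hypothesis as $n\to\infty$, on and off the diagonal, for all polynomials in the terms. We also prove that every initial state with energies in such a set relaxes to the microcanonical ensemble, with a bound which is uniform in the state.

For the site and bond model on a box in $\Z^d$ with bond coupling $0<\kappa<2/d$, the density is positive up to a bounded distance from the spectral edges. When the volume tends to infinity after $n$, the eigenstates of this model satisfy the Gibbs variational principle at every non-extremal energy density.
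\end{abstract}

\maketitle

\section{Introduction}

In the early 1990s, Deutsch \cite{De91} and Srednicki \cite{Sr94} proposed an explanation of how isolated quantum systems reach equilibrium, now called the eigenstate thermalization hypothesis (ETH). Let $\phi_j$ be the eigenvectors of a chaotic Hamiltonian, with eigenvalues $E_j$, and let $O$ be a physical observable. The hypothesis asserts that
$$\langle\phi_j,O\phi_k\rangle=\delta_{j,k}\,m(E_j)+o(1),$$
where $m(E)$ is the microcanonical average of $O$ at energy $E$. It is called \emph{strong} if it holds for all eigenvectors in a given range of energies, and \emph{weak} if it holds for most of them.

A basic model of a chaotic system is the Sachdev--Ye--Kitaev (SYK) model \cite{SY93,Ki15}. Recently, Liu and Shen \cite{LS26} studied SYK models on different systems which share some of their fermions. For $k$ in an index set $\I$, let $A_{k,n}\subset\N$ have $n$ elements, and put
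\begin{equation}\label{eq:syk}
H_{k,n}=\frac{\ii^{\lfloor r_{k,n}/2\rfloor}}{\binom{n}{r_{k,n}}^{1/2}}\sum_{S\subset A_{k,n},\ |S|=r_{k,n}}J_{k,S}\Psi_S,
\qquad
\lambda_{i,j,n}=\frac{r_{i,n}r_{j,n}|A_{i,n}\cap A_{j,n}|}{n^2}.
\end{equation}
Here $\Psi_S$ is the ordered product of the Majorana fermions in $S$. Throughout this paper, the $J_{k,S}$ are independent standard Gaussian variables, and the $r_{k,n}=o(n)$ are even. Liu and Shen proved that if $\lambda_{i,j,n}\to\lambda_{i,j}\in[0,\infty]$, then $(H_{k,n})$ converges in distribution to the mixed $q$-Gaussian system $(s_k)$ with $q_{i,j}=e^{-2\lambda_{i,j}}$. When $\lambda_{i,i}=\infty$ and $\lambda_{i,j}\in\{0,\infty\}$, the $s_k$ are $\varepsilon$-free semicircular elements. In this case overlapping systems become free and disjoint systems commute.

The same limit arises from GUE matrices acting on overlapping tensor factors \cite{ML19,CC21}. Morampudi and Laumann \cite{ML19} proposed sums of such terms as a random matrix theory of \emph{spatially local} interactions. The motion of energy in these and related models was studied in \cite{BML19,PK25,CH25}.

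Strong ETH is a theorem for Wigner matrices and their deformations \cite{CES21,CEH26}, and the eigenvectors of a sum of Wigner matrices share their energy equally among the summands \cite{BES21}. In these models a single random term couples all degrees of freedom. For translation invariant local Hamiltonians, weak ETH holds under general conditions \cite{Mo16}, but it holds for integrable systems too and does not imply thermalization. Numerical evidence for strong ETH with local random interactions is given in \cite{SHU21}. This leads to the following question.

\medskip
{\bf Question:} Do partially overlapping SYK systems bring each other to thermal equilibrium, in every eigenstate and from every initial state?
\medskip

To state our answer, let $\I$ be the vertex set of a finite simple graph, and write $i\sim j$ for adjacency. We assume that
\begin{equation}\label{eq:overlap}
\frac{\lambda_{i,j,n}}{\log n}\to\infty\ \text{ if $i=j$ or $i\sim j$},\qquad A_{i,n}\cap A_{j,n}=\emptyset\ \text{ otherwise}.
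\end{equation}
The construction in \cite[Section 3]{LS26}, where $r_{k,n}$ has order $n^{2/3}$, realizes every graph in this way. Let $\I=\I_0\sqcup\I_1$, where
\begin{equation}\label{eq:connected}
\text{$\I_0$ is nonempty and connected, and each $j\in\I_1$ has a neighbor in $\I_0$.}
\end{equation}
Given nonzero real numbers $g_i$ and a self-adjoint noncommutative polynomial $h$, we set
\begin{equation}\label{eq:H}
H_n=\sum_{i\in\I_0}g_iH_{i,n}+h\big((H_{j,n})_{j\in\I_1}\big),\qquad
H=\sum_{i\in\I_0}g_is_i+h\big((s_j)_{j\in\I_1}\big).
\end{equation}
The main case is $\I_1=\emptyset$. The extra indices allow for an additional interaction $h$, and for observables which are independent of $H_n$.

Let $\tau$ be the vacuum trace. We will show that $H$ has a continuous density $\rho$ with respect to $\tau$, and we call $\Ub=\{\rho>0\}$ the \emph{bulk}. We will also show that for $E\in\Ub$ the microcanonical state
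\begin{equation}\label{eq:micro}
\omega_E(a)=m_a(E)=\lim_{\eta\downarrow0}\frac{\tau(a|E+\ii\eta-H|^{-2})}{\tau(|E+\ii\eta-H|^{-2})}
\end{equation}
exists, and that $m_a$ is smooth when $a$ is a polynomial in the $s_k$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:overlap} and \eqref{eq:connected}. Let $P$ be a noncommutative polynomial, let $O_n=P((H_{k,n})_{k\in\I})$ and $a=P((s_k)_{k\in\I})$, and let $I\subset\Ub$ be compact. There is a constant $C$ such that the following hold almost surely.
\begin{enumerate}
\item For any orthonormal eigenbases $(\phi_j)$ of the $H_n$, with eigenvalues $E_j$,
$$\lim_{n\to\infty}\ \max_{E_j,E_k\in I}\big|\langle\phi_j,O_n\phi_k\rangle-\delta_{j,k}\,m_a(E_j)\big|=0.$$
\item For every $T>0$,
$$\limsup_{n\to\infty}\ \sup_{\phi}\int_{-T}^{T}\big|\langle e^{-\ii tH_n}\phi,O_ne^{-\ii tH_n}\phi\rangle-\langle\phi,m_a(H_n)\phi\rangle\big|^2\,dt\le C,$$
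where $\phi$ runs over all unit vectors in the spectral subspace of $H_n$ for $I$.
\end{enumerate}
\end{theorem}

There is no condition on the degrees of the graph or on the sizes of the couplings, and the only condition on the energy is $\rho>0$. By \cite{LS26}, a large enough $I$ contains all but an arbitrarily small expected fraction of the eigenvalues. In (2), the initial state may depend on the couplings, and $C$ does not depend on $T$. By cutting a long time interval into pieces, one sees that the mean square deviation over $[0,T_n]$ tends to zero, uniformly in $\phi$, for \emph{any} sequence $T_n\to\infty$.

The proof uses the matrices only through an upper bound on the norms of polynomials. For GUE matrices on overlapping tensor factors, this bound is a theorem of Chen, Garza-Vargas and van Handel \cite[Section 9]{CGV24}. Hence Theorem \ref{thm:main} also holds for those models, in probability.

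We next let the graph grow. For a finite set $\Lambda\subset\Z^d$, take one index for each site and one for each nearest neighbor bond of $\Lambda$. Two indices are adjacent if they share a site. Put
\begin{equation}\label{eq:lattice}
H_\Lambda=\sum_{\text{sites }x}s_x+\kappa\sum_{\text{bonds }b}s_b .
\end{equation}
Let $\gamma_{\Lambda,\beta}=\tau(e^{-\beta H_\Lambda}\,\cdot\,)/\tau(e^{-\beta H_\Lambda})$ be the Gibbs state. Let $\Lambda_L=\{1,\dots,L\}^d$, let $\Lambda_L^-$ be this box with one corner removed, and let $e_*=\lim L^{-d}\|H_{\Lambda_L}\|$. We write $S(\cdot\|\cdot)$ for relative entropy.

\begin{theorem}\label{thm:lattice}
Let $d\ge1$ and $0<\kappa<2/d$.
\begin{enumerate}
\item The bulk of $H_{\Lambda_L}$ contains every $E$ with $|E|\le\|H_{\Lambda_L}\|-6$.
\item For every $e\in(-e_*,e_*)$ there is $\beta\in\R$ such that, whenever $L^{-d}E_L\to e$,
$$\lim_{L\to\infty}L^{-d}\,S\big(\omega_{E_L}|_{\Lambda_L^-}\,\big\|\,\gamma_{\Lambda_L^-,\beta}\big)=0 .$$
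\end{enumerate}
\end{theorem}

Thus, if $n\to\infty$ first and then $L\to\infty$, all eigenvectors with energy density $e$ satisfy the Gibbs variational principle. This includes arbitrarily low nonzero temperatures. It follows that spatial averages of local observables take their Gibbs values wherever the pressure is differentiable; see the end of Section 4.

Our starting point is the operator-valued Dyson equation \cite{Le99,Sh99}, applied to a single term of $H$. Alt, Erd\H{o}s and Kr\"uger \cite{AEK20} analyze such equations through a Perron--Frobenius operator, under a flatness assumption on the covariance. For a local term the covariance is a conditional expectation onto a large subalgebra, and flatness fails. Our main new ingredient is a unique continuation argument along a walk in the overlap graph, which takes the place of flatness.

We also split states into incoming and outgoing waves, in the spirit of the work of Anantharaman and Sabri on tree-like graphs \cite{AS19}, and we use a positive commutator estimate of Putnam--Kato type \cite{Ka68}. Ergodic theorems in operator norm for free shifts go back to \cite{AD09}. Strong convergence was used to prove quantum mixing on Schreier graphs, on average over eigenvectors, in \cite{BLS26}. Our norm bound for SYK models rests on the twisted bosons of Basu, Kothari and Midha \cite{BKM26}. Other strongly convergent models of $q$-Gaussian and mixed $q$-Gaussian systems appear in \cite{CC26,Da26}.

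The remaining sections are arranged as follows.

In Section 2, we collect the facts we need about the limiting mixed $q$-Gaussian system.

In Section 3, we state the key proposition and deduce thermalization for $\varepsilon$-free Hamiltonians.

In Section 4, we return to SYK models and prove the two theorems. The proofs of the key proposition and of two lemmas are postponed to Section 5, which closes with comments and questions.

\section{Mixed $q$-Gaussian System}

From now on, $q_{i,j}=0$ if $i=j$ or $i\sim j$, and $q_{i,j}=1$ otherwise. Put $i^\perp=\{j\mid q_{i,j}=1\}$. A \emph{word} is an element of the monoid generated by $\I$ with the relations $ij=ji$ for $j\in i^\perp$. The Fock space $\F$ has an orthonormal basis $(e_u)$ indexed by words, with $\Omega=e_\emptyset$. The creation operators $l_ie_u=e_{iu}$ satisfy
\begin{equation}\label{eq:rel}
l_i^*l_i=1,\qquad l_i^*l_j=0\ \ (j\sim i),\qquad l_il_j=l_jl_i,\ \ l_i^*l_j=l_jl_i^*\ \ (j\in i^\perp).
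\end{equation}
We write $l_u$ for the product of the $l_i$ along a word $u$. Let $s_i=l_i+l_i^*$, $\A=C^*(1,s_i:i\in\I)$ and $\T=C^*(l_i:i\in\I)$. The vacuum state $\tau$ is a faithful trace on $\A''$ \cite{BS94}, and $\|a\|_2=\|a\Omega\|$. Inner products are linear in the second variable.

For $S\subset\I$, let $\A_S=C^*(1,s_i:i\in S)$, and let $\F_S$ be spanned by the words in the letters of $S$. Every finitely supported vector in $\F_S$ has the form $y\Omega$ for a polynomial $y\in\A_S$. Hence the projection onto $\F_S$ implements a trace-preserving conditional expectation $\Ec_S:\A\to\A_S$, and $\Ec_S\Ec_{S'}=\Ec_{S\cap S'}$.

Each word factors uniquely as $uw$, where $u$ has its letters in $S$ and $w$ cannot begin with a letter of $S$. Therefore $\F$ is a multiple of $\F_S$ as a representation of $C^*(l_i:i\in S)$, and this algebra acts faithfully on $\F_S$.

\begin{lemma}\label{lem:cov}
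If $a\in\A_{\I\setminus\{i\}}$, then $l_i^*al_i=\Ec_{i^\perp}(a)$. If $j\sim i$ and $a\in\A_{\I\setminus\{i,j\}}$, then $l_i^*al_j=0$.
\end{lemma}

\begin{proof}
We may assume that $a$ is a polynomial. By \eqref{eq:rel}, it is a combination of operators $l_ul_w^*$, where $u$ and $w$ avoid the excluded letters. The second claim then follows from \eqref{eq:rel}. For the first, $l_i^*l_ul_w^*l_i$ equals $l_ul_w^*$ if all letters of $u$ and $w$ lie in $i^\perp$, and it is zero otherwise. Thus $l_i^*al_i$ and $\Ec_{i^\perp}(a)$ both belong to $C^*(1,l_j:j\in i^\perp)$, and both act on $\F_{i^\perp}$ as the compression of $a$. So they are equal.
\end{proof}

The next proposition is the Dyson equation in our setting. It does not use \eqref{eq:connected}.

\begin{proposition}\label{prop:dyson}
Let $V\subset\I_0$ consist of pairwise adjacent vertices. Put $l=\sum_{i\in V}g_il_i$ and $H'=H-l-l^*$. For $z\notin\R$, put
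$$G(z)=\sum_{i\in V}g_i^2\,\Ec_{i^\perp}\big((z-H)^{-1}\big),\qquad R(z)=(z-H'-G(z))^{-1}.$$
Then $R=\Ec_{\I\setminus V}((z-H)^{-1})$, $l^*Rl=G$ and $\|G\|\le\sum_{i\in V}|g_i|$. Moreover, for $t>0$,
\begin{gather}
z-H'-tl-t^{-1}l^*=(R^{-1}-t^{-1}l^*)(1-tRl),\label{eq:factor}\\
(1-Rl)(z-H)^{-1}\Omega=R\Omega.\label{eq:out}
\end{gather}
\end{proposition}

\begin{proof}
The operator $R(z)$ exists because $\im G$ and $\im z$ have opposite signs. For large $|z|$, Lemma \ref{lem:cov} and the contraction principle give a small solution $G_0\in\A_{\I\setminus V}$ of $G_0=l^*R_0l$, where $R_0=(z-H'-G_0)^{-1}$. Expanding the product shows that \eqref{eq:factor} holds with $R_0$ in place of $R$. Since $l^*R_0\Omega=0$, we get
$$(z-H)^{-1}\Omega=\sum_{k\ge0}(R_0l)^kR_0\Omega .$$
The terms with $k\ge1$ are orthogonal to $\F_{\I\setminus V}$. So $R_0=\Ec_{\I\setminus V}((z-H)^{-1})$, and Lemma \ref{lem:cov} gives $G_0=G$. All the identities extend to $z\notin\R$ by analyticity.

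By the triangle inequality and scaling, it suffices to prove the norm bound when $V=\{v\}$ and $g_v=1$. Put $\Ec=\Ec_{v^\perp}$ and $D=|\im(z-G)|$. Then $\Ec(R)=G$ and $|\im R|=R^*DR=RDR^*$. Hence
\begin{equation}\label{eq:ward}
\Ec(R^*DR)=\Ec(RDR^*)=D-|\im z| .
\end{equation}
The Schwarz inequality gives $G^*DG\le D$ and $GDG^*\le D$. In other words, $\|D^{\pm1/2}GD^{\mp1/2}\|\le1$. The three lines theorem now yields $\|G\|\le1$.
\end{proof}

Unless stated otherwise, we fix $v\in\I_0$, rescale $H$ so that $g_v=1$, and use the notation above with $V=\{v\}$. We also put
$$\Cc=\A_{\I\setminus\{v\}},\qquad \B=\A_{v^\perp}.$$
Thus $H',R\in\Cc$ and $G,D\in\B$. The isometry $l=l_v$ commutes with $\B$, and $l^*cl=\Ec(c)\in\B$ for $c\in\Cc$.

The following lemma says that no conserved quantity can avoid the letter $v$.

\begin{lemma}\label{lem:conserved}
Assume \eqref{eq:connected}. For each $\theta\in\R$ there is $C$ such that
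$$\|a-\tau(a)\|_2\le C\|[H,a]-\theta a\|_2\qquad\text{for all }a\in\Cc.$$
\end{lemma}

\begin{proof}
The map $Ma=[H,a]-\theta a$ is bounded for $\|\cdot\|_2$. For $i\in\I_0$, let $a_i=\Ec_{\I\setminus\{i\}}(a)$. Then $(1-\Ec_{\I\setminus\{i\}})Ma_i=g_i[s_i,a_i]$. Since $[s_i,a_i]\Omega=l_ia_i\Omega-a_il_i\Omega$, Lemma \ref{lem:cov} gives $\|[s_i,a_i]\|_2^2=2\|a_i-\Ec_{i^\perp}(a)\|_2^2$. Therefore
$$\|a-\Ec_{i^\perp}(a)\|_2\le C\big(\|Ma\|_2+\|a-a_i\|_2\big).$$
We have $a_v=a$, and $\|a-a_j\|_2\le\|a-\Ec_{i^\perp}(a)\|_2$ whenever $j\sim i$. Moving along paths from $v$, we obtain $\|a-\Ec_{i^\perp}(a)\|_2\le C'\|Ma\|_2$ for all $i\in\I_0$. By \eqref{eq:connected}, the product of these commuting expectations is $\tau$.
\end{proof}

\section{$\varepsilon$-free Hamiltonians}

In this section we assume \eqref{eq:connected}. Define
$$K(z)=D^{1/2}RD^{-1/2}\in\Cc,\qquad X(z)=K(z)\,l\in\T .$$
By \eqref{eq:ward}, $X^*X=1-|\im z|D^{-1}$, so $X(z)$ is a contraction. The \emph{transfer operators} are the contractions of $\B$ given by
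$$\Phi_{z,z'}(b)=X(z)^*bX(z')=\Ec\big(K(z)^*bK(z')\big).$$
The following key proposition is proved in Section 5. In it, $E+\ii0$ and $E-\ii0$ count as different points.

\begin{proposition}\label{prop:key}
The law of $H$ has a continuous density $\rho$, and the following hold on $\Ub=\{\rho>0\}$.
\begin{enumerate}
\item The norm limits $G_\pm(E)=G(E\pm\ii0)$ exist and are real analytic in $E$, and $D(E)=\mp\im G_\pm(E)$ is invertible. Consequently $R_\pm(E)$ and the isometries $X_\pm(E)$ exist and are real analytic.
\item If $z\ne z'$ are points of $\Ub\pm\ii0$, then $1-\Phi_{z,z'}$ is invertible on $\B$.
\item If $z=E\pm\ii0$, then $\Phi_{z,z}$ preserves the state $\mu_E(b)=\tau(D^2b)/\tau(D^2)$, and $1-\Phi_{z,z}$ is invertible on $\ker\mu_E$.
\end{enumerate}
\end{proposition}

We now deduce thermalization in the limit. It is essential that the state $\varphi$ below need not be normal with respect to $\tau$, since it will be a limit of arbitrary vector states of the matrix model.

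\begin{theorem}\label{thm:limit}
Assume \eqref{eq:connected}, and let $a$ be a polynomial in the $s_k$. The limit \eqref{eq:micro} exists for $E\in\Ub$, and $m_a$ is smooth. For each compact $I\subset\Ub$ there is $C$ such that
$$\int_\R\big|\varphi(e^{\ii tH}ae^{-\ii tH})-\varphi(m_a(H))\big|^2\,dt\le C$$
for every state $\varphi$ on $\A$ under which the law of $H$ is supported in $I$. In particular, for $E\in\Ub$, $\omega_E$ is the only state on $\A$ which vanishes on $(H-E)^2$.
\end{theorem}

\begin{proof}
Extend $\varphi$ to a state on $\T$, let $\phi$ be its GNS vector, and put $\phi_t=e^{-\ii tH}\phi$. All constants below are independent of $\varphi$.

\emph{Step 1: a functional calculus.} Fix a real $\chi\in C_c^\infty(\Ub)$ with $\chi=1$ near $I$. For a smooth function $f:\Ub\times\Ub\to\T$, write $\chi(E)\chi(F)f(E,F)=\iint e^{\ii rE-\ii sF}\hat f(r,s)\,dr\,ds$, and set
$$[f](t)=\iint\langle\phi_{t+r},\hat f(r,s)\phi_{t+s}\rangle\,dr\,ds .$$
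If $f=\alpha(E)x\beta(F)$ with scalar functions $\alpha,\beta$ and $x\in\T$, then $[f](t)=\langle\phi_t,\alpha(H)x\beta(H)\phi_t\rangle$. Similarly, for smooth $W:\Ub\to\T$ with $\chi(F)W(F)=\int e^{-\ii sF}\hat W(s)\,ds$, we set $W[t]=\int\hat W(s)\phi_{t+s}\,ds$. Then
\begin{gather}
|[f]|\le\|\hat f\|_{L^1},\qquad \tfrac{d}{dt}[f]=\ii\,[(E-F)f],\qquad [(E-H)f]=[f\cdot(F-H)]=0,\label{eq:rules}\\
[W(E)^*W(F)](t)=\|W[t]\|^2,\quad [fW(F)](t)=\iint\langle\phi_{t+r},\hat f(r,s)W[t+s]\rangle\,dr\,ds.\label{eq:rules2}
\end{gather}
The identities are immediate for product functions. They follow in general because finite sums of product functions are dense in the local $C^\infty$ topology. We call $f$ \emph{negligible} if $\|[f]\|_{L^2(\R)}$ is bounded uniformly in $\varphi$. Our goal is to show that $a-m_a(F)$ is negligible.

\emph{Step 2: incoming and outgoing waves.} Define smooth $\T$-valued functions on $\Ub$ by
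$$M_\pm=\mp\frac1{2\ii}D^{-1/2}(l^*-G_\mp),\qquad W_\pm=(1-X_\pm)M_\pm .$$
Since $G_--G_+=2\ii D$, we have
\begin{equation}\label{eq:split}
D^{-1/2}(M_++M_-)=1 .
\end{equation}
Next, $l^*-G_\mp=(R_\mp^{-1}-l)-(E-H)$, and \eqref{eq:factor} gives $(1-l^*R_\mp)(R_\mp^{-1}-l)=E-H$. As $X_\pm^*=D^{-1/2}l^*R_\mp D^{1/2}$, it follows that
\begin{equation}\label{eq:wave}
(1-X_\pm^*)M_\pm=\mp\frac1{2\ii}D^{-1/2}l^*R_\mp\cdot(E-H).
\end{equation}
Fix a sign and omit it. Because $X$ is an isometry, the function
$$(1-X(E))^*(1-X(F))-(1-X(F)^*)-(1-X(E))$$
vanishes for $E=F$, so it is $E-F$ times a smooth function. Multiply it by $M(E)^*$ on the left and by $M(F)$ on the right. By \eqref{eq:wave} and \eqref{eq:rules}, the two subtracted terms have zero bracket. Thus there is a smooth $f_0$, independent of $\varphi$, such that
$$\|W[t]\|^2=[(E-F)f_0](t)=-\ii\tfrac d{dt}[f_0](t).$$
Hence $\int_\R\|W[t]\|^2dt\le2\|\hat f_0\|_{L^1}$. By \eqref{eq:rules2} and Minkowski's inequality, $fW_\pm(F)$ is negligible for every smooth $f$. By symmetry, so is $W_\pm(E)^*f$.

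\emph{Step 3: reduction to a scalar function.} Fix signs $\sigma,\sigma'$. Write $f\simeq f'$ if
$$f-f'=(1-X_\sigma(E)^*)f_1+f_2\,(1-X_{\sigma'}(F))$$
for some smooth $f_1,f_2$. By Step 2, $M_\sigma(E)^*(f-f')M_{\sigma'}(F)$ is then negligible. The relation $\simeq$ is preserved under multiplication by smooth scalar functions. Put
$$\tilde a=D(E)^{-1/2}aD(F)^{-1/2},\qquad \tilde 1=D(E)^{-1/2}D(F)^{-1/2}.$$
In view of \eqref{eq:split}, it suffices to prove that $\tilde a\simeq m_a(F)\tilde1$ for all four pairs of signs.

Since $l^*\Cc l\subset\B$, the polynomial $a$ is a sum of monomials $c_0lc_1\cdots lc_p\,l^*c_{p+1}\cdots l^*c_{p+q}$ with $c_j\in\Cc$. For such a monomial,
$$\tilde a\simeq (X_\sigma(E)^*)^{p+1}\,\tilde a\,X_{\sigma'}(F)^{q+1}\in\B .$$
So $\tilde a\simeq b$ for a smooth $\B$-valued function $b$. Let $\Phi$ be the transfer operator at $(E+\sigma\ii0,F+\sigma'\ii0)$. Note that $(1-\Phi)y\simeq0$ for every smooth $\B$-valued $y$.

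If $\sigma\ne\sigma'$, then $1-\Phi$ is invertible everywhere. Hence $\tilde a\simeq0$ and $\tilde1\simeq0$.

Let $\sigma=\sigma'$. Off the diagonal, $1-\Phi$ is invertible. At a point $(E,E)$, it has kernel $\CC1$ and range $\ker\mu_E$, and $\mu_E(\tilde1)>0$. Therefore $(y,c)\mapsto(1-\Phi)y+c\tilde1$ is an isomorphism from $(\B\cap\ker\tau)\oplus\CC$ onto $\B$, at this point and in a neighborhood of it. A partition of unity gives $\tilde a\simeq c(E,F)\tilde1$ with a smooth scalar function $c$.

Now put $y_0=F-E+G_\sigma(E)^*-G_\sigma(F)$. Applying $\Ec$ to the resolvent identity $R_\sigma(E)^*-R_\sigma(F)=R_\sigma(E)^*y_0R_\sigma(F)$, we find
$$(1-\Phi)\big(D(E)^{-1/2}y_0D(F)^{-1/2}\big)=(F-E)\tilde1 .$$
So $(F-E)\tilde1\simeq0$. We conclude that
\begin{equation}\label{eq:scalar}
\tilde a\simeq c_\sigma(F)\tilde1,\qquad\text{where }c_\sigma(F)=c(F,F).
\end{equation}

\emph{Step 4: identification of $c_\sigma$.} Let $z=E+\sigma\ii\eta$ with $E\in\Ub$. As $\eta\downarrow0$, the norm of $(z-H)^{-1}\Omega$ tends to infinity, while the right side of \eqref{eq:out} stays bounded. Take any weak$^*$ limit point of the corresponding normalized vector states on $\T$. Its GNS vector $\zeta$ satisfies $R_\sigma l\zeta=\zeta$, so $D^{1/2}\zeta$ is fixed by $X_\sigma(E)$. Evaluating \eqref{eq:scalar} at $(E,E)$ in the vector $D^{1/2}\zeta$ gives $\langle\zeta,a\zeta\rangle=c_\sigma(E)$.

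For either sign, the value of the normalized vector state on $a$ is the quotient in \eqref{eq:micro}. Hence this quotient converges, and $c_+=c_-=m_a$. This proves the integral bound. By density, the limit \eqref{eq:micro} exists on all of $\A$ and defines a state, which vanishes on $(H-E)^2$. For any state with this property the integrand in the theorem is constant, so it is zero.
\end{proof}

\section{SYK Models}

We represent the fermions of $\bigcup_kA_{k,n}$ on a space $\Hilb_n$ of dimension at most $2^{|\I|n}$. We will use the following theorem of Crisp and Laca \cite{CL02}: any family of operators satisfying \eqref{eq:rel} is the image of $(l_i)$ under a representation of $\T$.

\begin{lemma}\label{lem:norm}
Assume \eqref{eq:overlap}. Almost surely, for every polynomial $P$,
$$\limsup_{n\to\infty}\|P((H_{k,n})_k)\|\le\|P((s_k)_k)\| .$$
\end{lemma}

\begin{proof}
The operators $\Gamma_S=\ii^{|S|/2}\Psi_S$, for $|S|$ even, are self-adjoint unitaries with $\Gamma_S\Gamma_T=(-1)^{|S\cap T|}\Gamma_T\Gamma_S$. On the Gaussian space $L^2(\mathbb P)$, write $J_{k,S}=b_{k,S}+b_{k,S}^*$ with bosonic annihilation operators $b_{k,S}$. Let $N_k=\binom n{r_{k,n}}$. Multiplication by $H_{k,n}$ on $L^2(\mathbb P)\otimes\Hilb_n$ is $L_k+L_k^*$, where $L_k=N_k^{-1/2}\sum_Sb_{k,S}^*\otimes\Gamma_S$.

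If $j\in i^\perp$, then $L_i$ commutes with $L_j$ and $L_j^*$. For the other pairs we use, as in \cite{BKM26}, the identity
$$L_i^*L_j-\delta_{i,j}=\sum_{S,T}Q(S,T)\,(b_{j,T}\otimes\Gamma_T)^*(b_{i,S}\otimes\Gamma_S),\qquad Q(S,T)=\frac{(-1)^{|S\cap T|}}{\sqrt{N_iN_j}} .$$
The right side preserves the polynomials of degree at most $m$ in the couplings. By the Cauchy--Schwarz inequality, its norm on them is at most $m\|Q\|$.

To bound $\|Q\|$, let $p=r_{i,n}/n$ and $p'=r_{j,n}/n$, which are at most $1/2$ for large $n$. Let $\pi$ and $\pi'$ be the Bernoulli measures with these parameters on the subsets of $A_{i,n}$ and $A_{j,n}$. The matrix $\sqrt{\pi(S)\pi'(T)}(-1)^{|S\cap T|}$ is a tensor product over the fermions. A fermion outside the overlap contributes a unit vector. A fermion in the overlap contributes a $2\times2$ matrix with Hilbert--Schmidt norm $1$, whose determinant has modulus $2\sqrt{pp'(1-p)(1-p')}\ge\sqrt{pp'}$. Its squared norm is therefore at most $1-pp'$. Finally, the events $|S|=r_{i,n}$ and $|T|=r_{j,n}$ each have probability at least $1/(n+1)$. Passing to the corresponding submatrix gives
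$$\|Q\|\le(n+1)e^{-\lambda_{i,j,n}/2}=o(n^{-2}).$$

In any Hilbert space ultraproduct, consider the bounded sequences of vectors of degree at most $n^2+O(1)$. The $L_k$ and $L_k^*$ act on the closure of this space and satisfy \eqref{eq:rel} exactly. Fix a self-adjoint $P$ of degree $q\ge1$, and $\delta>0$. By the theorem of Crisp and Laca, for large $n$, multiplication by $P((H_{k,n})_k)$ has norm at most $\|P((s_k)_k)\|+\delta$ on vectors of degree at most $n^2$. Apply this $m=\lfloor n^2/q\rfloor$ times to constant vectors. We get
$$\mathbb E\operatorname{Tr}P((H_{k,n})_k)^{2m}\le2^{|\I|n}\big(\|P((s_k)_k)\|+\delta\big)^{2m}.$$
Markov's inequality and the Borel--Cantelli lemma prove the claim for $P$. The general case follows by considering $P^*P$ for a countable dense set of polynomials.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We work on the event of Lemma \ref{lem:norm}. Let $\phi^{(n)}$ be unit vectors in the spectral subspaces for $I$. Every subsequence has a further subsequence along which their expectations on polynomials converge. By Lemma \ref{lem:norm}, the limit defines a state $\varphi$ on $\A$, under which the law of $H$ is supported in $I$. By polynomial approximation, the integrand in (2) converges boundedly to the integrand in Theorem \ref{thm:limit}. This proves (2).

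Taking $\phi=\phi_j$ in (2) and letting $T\to\infty$ gives the diagonal part of (1). For $j\ne k$, take $\phi=(\phi_j+\theta\phi_k)/\sqrt2$ with $|\theta|=1$. The average of the integrand over $\theta$ is at least $|\langle\phi_j,O_n\phi_k\rangle|^2/4$ at every time. Letting $T\to\infty$ gives the rest of (1).
\end{proof}

We turn to the lattice model \eqref{eq:lattice} with $0<\kappa<2/d$. Let $\nu_\Lambda$ be the law of $H_\Lambda$, and let $\rho_L$ be the density of $\nu_{\Lambda_L}$. The algebras of disjoint sets of sites commute and are independent. Deleting a bond changes the Hamiltonian by $2\kappa$ in norm. Cutting a large box into smaller ones therefore shows that $e_*$ and the pressure $p(\beta)$ exist, with
\begin{equation}\label{eq:pressure}
\big|L^{-d}\|H_{\Lambda_L}\|-e_*\big|\le C/L,\qquad \big|L^{-d}\log\tau(e^{-\beta H_{\Lambda_L}})-p(\beta)\big|\le C|\beta|/L .
\end{equation}
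In particular, $p(\beta)/|\beta|\to e_*$ as $|\beta|\to\infty$. So for $|e|<e_*$ the infimum $\mathsf s(e)=\inf_\beta(\beta e+p(\beta))$ is attained. The function $\mathsf s$ is concave, hence continuous, on $(-e_*,e_*)$.

We need pointwise lower bounds on the density. The next two lemmas are proved in Section 5.

\begin{lemma}\label{lem:lower}
Let $\delta=(2-d\kappa)/3$, and let $x\in\Lambda$ lie on at most $d$ bonds of $\Lambda$. Then, for $E\in\R$ and $0<\eta\le\delta$,
$$-\im\tau\big((E+\ii\eta-H_\Lambda)^{-1}\big)\ge\frac{\delta^2}4\,\nu_{\Lambda\setminus\{x\}}([E-\delta,E+\delta]).$$
\end{lemma}

\begin{lemma}\label{lem:entropy}
If $L^{-d}E_L\to e\in(-e_*,e_*)$, then $\liminf L^{-d}\log\rho_L(E_L)\ge\mathsf s(e)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lattice}]
(1) A semicircular element can be realized as a continuous function of a Haar unitary. By $\varepsilon$-freeness \cite[Section 3]{LS26}, $\A$ therefore embeds in the reduced $C^*$-algebra of a right-angled Artin group. This group is torsion-free and has the Haagerup property, so its reduced $C^*$-algebra has no nontrivial projections \cite{HK01}. Thus the spectrum of $H_\Lambda$ is connected. Since $\nu_\Lambda$ is symmetric and $\tau$ is faithful, the support of $\nu_\Lambda$ is $[-\|H_\Lambda\|,\|H_\Lambda\|]$.

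Apply Lemma \ref{lem:lower} to the corner of $\Lambda_L$. It gives $\rho_L(E)>0$ for $|E|\le\|H_{\Lambda_L^-}\|$. It remains to note that $\|H_{\Lambda_L}-H_{\Lambda_L^-}\|\le2+2d\kappa<6$.

(2) Let $\beta$ attain the infimum defining $\mathsf s(e)$. Take $v$ to be the corner site, so that $\B$ is the algebra of $\Lambda_L^-$. By \eqref{eq:micro}, the restriction of $\omega_E$ to $\B$ has density $D(E)/(\pi\rho_L(E))$ with respect to $\tau$. By Proposition \ref{prop:dyson}, $D(E)\le1$. Also $|\omega_E(H_{\Lambda_L^-})-E|\le6$. Hence
\begin{align*}
S\big(\omega_{E_L}|_{\Lambda_L^-}\big\|\gamma_{\Lambda_L^-,\beta}\big)
&\le-\log(\pi\rho_L(E_L))+\beta\,\omega_{E_L}(H_{\Lambda_L^-})+\log\tau(e^{-\beta H_{\Lambda_L^-}})\\
&\le L^d\big(-\mathsf s(e)+\beta e+p(\beta)\big)+o(L^d)=o(L^d),
\end{align*}
where we used Lemma \ref{lem:entropy}.
\end{proof}

To see what this means for observables, fix a self-adjoint local polynomial, and let $O_L$ be the sum of its translates inside $\Lambda_L^-$. Put $p(\beta,t)=\lim L^{-d}\log\tau(\exp(-\beta H_{\Lambda_L^-}+tO_L))$. The Gibbs variational inequality and Theorem \ref{thm:lattice} give
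$$\limsup_{L\to\infty}\ t\,L^{-d}\omega_{E_L}(O_L)\le p(\beta,t)-p(\beta,0)\qquad(t\in\R).$$
The same bound holds for the Gibbs state. If $p(\beta,\cdot)$ is differentiable at $0$, the expectations of $L^{-d}O_L$ in both states therefore converge to $\partial_tp(\beta,0)$.

\section{Proofs of technical lemmas and comments}

\subsection{Proof of Proposition \ref{prop:key}}

Fix a free ultrafilter on $\N$, and let $\B_\infty\subset\Cc_\infty\subset\T_\infty$ be the norm ultrapowers. The maps $\tau$ and $\Ec$ extend to $\Cc_\infty$. The quotients $\bar\B\subset\bar\Cc$ by the elements with $\|a\|_2=0$ are the tracial ultrapowers, which are finite von Neumann algebras. Since $\B$ commutes with $s_v$, Lemma \ref{lem:conserved} shows that
\begin{equation}\label{eq:scalaronly}
c\in\bar\B,\quad \theta\in\R,\quad [H',c]=\theta c\qquad\Longrightarrow\qquad c\in\CC1 .
\end{equation}

We call a bounded sequence $z_n\notin\R$ \emph{admissible} if $\im z_n\to0$ and $\inf_n\tau(D(z_n))>0$. We write $G_n=G(z_n)$, and similarly for the other functions. Such a sequence determines $E=\lim z_n\in\R$ and elements $G=(G_n)$ and $D=(D_n)=|\im G|$ of $\B_\infty$. At this point we do not know that $(R_n)$ is bounded.

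\begin{lemma}\label{lem:support}
For an admissible sequence, the support of $D$ in $\bar\B$ is $1$.
\end{lemma}

\begin{proof}
Let $p\neq0$ be the support, and put $q=1-p$ and $T=E-H'-G$. By \eqref{eq:ward}, $Y_n=D_n^{1/2}R_n$ satisfies $\Ec(Y_n^*Y_n)\le D_n$. So there is $Y\in L^2(\bar\Cc)$ with $\tau(Ya)=\lim\tau(Y_na_n)$ for $a\in\Cc_\infty$. It satisfies
$$YT=D^{1/2},\qquad\Ec(Y)=D^{1/2}G,\qquad\|Yb\|_2^2\le\tau(b^*Db)\quad(b\in\bar\B).$$
The last relation gives $Yq=0$, so the right support of $Y$ is at most $p$. The first shows that the left support is at least $p$. The two supports have the same trace, so the right support equals $p$.

Now $YTq=0$ implies $pTq=0$. Also $D^{1/2}Gq=\Ec(Yq)=0$ implies $pGq=0$. Hence $pH'q=0$, so $p$ commutes with $H'$. By \eqref{eq:scalaronly}, $p=1$.
\end{proof}

The next lemma lets us pass from the trace norm $\|\cdot\|_2$ to the operator norm. Let $\T_\infty$ act unitally on a Hilbert space $\Hilb$. A vector $\xi$ is \emph{regular} if $\|a_k\xi\|\to0$ for every bounded sequence $a_k\in\Cc_\infty$ with $\|a_k\|_2\to0$. The regular vectors form a closed subspace $\K$, which is invariant under $\Cc_\infty$. It is also invariant under $l$, because $\|al\xi\|=\|\Ec(a^*a)^{1/2}\xi\|$.

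\begin{lemma}[Unique continuation]\label{lem:uc}
Let $t>0$, $E\in\R$ and $M=E-H'-tl-t^{-1}l^*$. Suppose that $\phi\perp\K$, and that $M\phi\perp l_ul\Hilb$ for every word $u$. Then $\phi=0$.
\end{lemma}

\begin{proof}
Choose a walk $i_1\sim i_2\sim\dots\sim i_m$ in $\I_0$ which visits every vertex of $\I_0$ and has $i_1=i_m=v$. Put $\Hilb_0=\Hilb$, and let $\Hilb_k$ be the closed span of the spaces $l_ul_{i_k}\Hilb_{k-1}$ over all words $u$. These subspaces decrease, they are invariant under every $l_j$, and $M\phi\perp\Hilb_1$.

We claim that $\Hilb_k$ is invariant under $l_j^*$ for $j\ne i_k$. Move $l_j^*$ to the right through $l_ul_{i_k}$, using \eqref{eq:rel}. It either gives zero, or cancels a letter of $u$, or passes through. In the last case $j\in i_k^\perp$, so $j\neq i_{k-1}$ if $k\ge2$. The claim follows by induction on $k$.

Thus $M^*$ is a nonzero multiple of $l_{i_k}^*$ plus an operator which preserves $\Hilb_k$. Suppose that $\phi\perp\Hilb_k$, and let $\xi\in\Hilb_{k-1}$. Then $0=\langle\phi,M^*l_{i_k}\xi\rangle$, and the right side is a nonzero multiple of $\langle\phi,\xi\rangle$. So $\phi\perp\Hilb_{k-1}$. It therefore suffices to prove that $\Hilb_m\subset\K$.

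The space $\Hilb_m$ is spanned by the ranges of the $l_w$ with $w=u_mi_m\cdots u_1i_1$. Factor $w=uw'$, where $u$ does not contain $v$ and $w'$ can begin only with $v$. Two occurrences of adjacent vertices have the same order in every spelling of a word. Since $i_m=v$, the displayed letters $i_m,\dots,i_1$ all lie in $w'$.

By \eqref{eq:connected}, each $j\ne v$ is adjacent to one of these letters. So $l_j^*$ cannot pass through $l_{w'}$. It cannot cancel a letter either, by the choice of $w'$. Hence $l_j^*l_{w'}=0$ for all $j\ne v$. It follows that $l_{w'}^*xl_{w'}=\langle\Omega,x\Omega\rangle1$ for $x\in C^*(1,l_j:j\ne v)$. Writing $e_u=y\Omega$ with a polynomial $y$, we obtain
$$l_w^*a^*al_w=\|ay\|_2^2\,1\le\|y\|^2\|a\|_2^2\,1\qquad(a\in\Cc).$$
This inequality passes to $\Cc_\infty$, so the range of $l_w$ consists of regular vectors.
\end{proof}

\begin{lemma}\label{lem:harnack}
For an admissible sequence, $D$ is invertible in $\B_\infty$.
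\end{lemma}

\begin{proof}
Suppose not. Since $\B$ acts faithfully on $\F_{v^\perp}$, there are unit vectors $\xi_n\in\F_{v^\perp}$ with $\lim\langle\xi_n,D_n\xi_n\rangle=0$. Put
$$\zeta_n=(1-\tfrac12R_nl)^{-1}R_n\xi_n=D_n^{-1/2}(1-\tfrac12X_n)^{-1}D_n^{1/2}R_n\xi_n .$$
By \eqref{eq:ward}, $\|D_n^{1/2}\zeta_n\|\le2\langle\xi_n,D_n\xi_n\rangle^{1/2}$. By \eqref{eq:factor} and $l^*R_n\xi_n=0$,
$$(z_n-H'-\tfrac12l-2l^*)\zeta_n=\xi_n .$$
In particular, $\|\zeta_n\|$ is bounded below. Thus the unit vector $\phi=(\zeta_n/\|\zeta_n\|)$ in the ultrapower of $\F$ satisfies $D\phi=0$.

Let $f_k(x)=\max(1-kx,0)$. By Lemma \ref{lem:support}, $\|f_k(D)\|_2\to0$. For a regular vector $\xi$, we get $\langle\phi,\xi\rangle=\langle\phi,f_k(D)\xi\rangle\to0$. So $\phi\perp\K$. Moreover, $\xi_n$ is orthogonal to all words which contain $v$. Lemma \ref{lem:uc} with $t=1/2$ gives $\phi=0$, a contradiction.
\end{proof}

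Consequently $R=(E-H'-G)^{-1}$ and $K=D^{1/2}RD^{-1/2}$ belong to $\Cc_\infty$, and $X=Kl$ is an isometry. By \eqref{eq:ward}, for $b\in\B_\infty$,
\begin{equation}\label{eq:invariant}
\tau(D^2X^*bX)=\tau\big(D^{1/2}\Ec(RDR^*)D^{1/2}b\big)=\tau(D^2b).
\end{equation}

\begin{lemma}\label{lem:fixed}
Consider two admissible sequences, and distinguish the associated objects by subscripts $1$ and $2$. Suppose that $0\neq b\in\B_\infty$ and $X_1^*bX_2=b$. Then the image of $b$ in $\bar\B$ is a nonzero scalar, $E_1=E_2$, and the two sequences lie in the same half-plane along the ultrafilter.
\end{lemma}

\begin{proof}
We may assume that $\|b\|=1$. We first show that $\|b\|_2\ne0$. Choose a unit vector $\xi_0$ in the ultrapower of $\F_{v^\perp}$ with $\|b\xi_0\|=1$. From $b=(X_1^*)^kbX_2^k$ we get $\|bX_2^k\xi_0\|=1$, so $b^*b$ fixes $X_2^k\xi_0$. These vectors are orthonormal, since $X_2^k\xi_0$ is supported on words with exactly $k$ letters $v$. Take a weak$^*$ limit point, as $N\to\infty$, of the states given by $N^{-1/2}\sum_{k<N}X_2^k\xi_0$. Its GNS vector $\xi$ satisfies
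$$X_2\xi=\xi,\qquad b^*b\,\xi=\xi .$$

Let $\xi'$ be the component of $\xi$ in $\K^\perp$. Since $X_2\K\subset\K$, the component of $X_2\xi'$ in $\K^\perp$ is $\xi'$. As $X_2$ is an isometry, $X_2\xi'=\xi'$. Thus $\phi=D_2^{-1/2}\xi'$ lies in $\K^\perp$ and satisfies $R_2l\phi=\phi$. By \eqref{eq:factor}, $(E_2-H)\phi=0$, and Lemma \ref{lem:uc} gives $\phi=0$. So $\xi$ is regular, and $b\xi\ne0$ forces $\|b\|_2\ne0$.

Next, put $y=bK_2-K_1b$. Using $\Ec(K_1^*bK_2)=b$ and $\Ec(K_1^*K_1)=1$, we find
$$\Ec(y^*y)=X_2^*b^*bX_2-b^*b .$$
By \eqref{eq:invariant} and the invertibility of $D_2$, we get $\|y\|_2=0$. Hence $c=D_1^{-1/2}bD_2^{1/2}$ satisfies $cR_2=R_1c$ in $\bar\Cc$. Applying $\Ec$ gives $cG_2=G_1c$. Multiplying by the inverses of $R_1$ and $R_2$ gives
$$(E_1-H'-G_1)c=c(E_2-H'-G_2).$$
Together these yield $[H',c]=(E_1-E_2)c$. By \eqref{eq:scalaronly}, $c$ is a scalar, and it is nonzero. It follows that $E_1=E_2$, and that $G_1=G_2$, $D_1=D_2$ and $b=c$ in $\bar\B$. The sign of $\tau(\im G)$ determines the half-plane.
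\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
For $\im z>0$, put $\rho(z)=-\im\tau(G(z))/\pi$. This is the Poisson integral of the law of $H$. We claim that, for each $\delta>0$, the derivative $\dot G=dG/dz$ is bounded on the bounded set $\{\rho(z)\ge\delta\}$. Differentiating $G=\Ec(R)$ shows that $b=D^{-1/2}\dot GD^{-1/2}$ satisfies
$$b-X(\bar z)^*bX(z)=-D^{-1/2}\Ec(R^2)D^{-1/2}.$$
Suppose that $\|\dot G(z_n)\|\to\infty$ with $\rho(z_n)\ge\delta$. Then $\im z_n\to0$, so $(z_n)$ is admissible. By Lemma \ref{lem:harnack}, the right side is bounded along the ultrafilter. Hence $(b_n/\|b_n\|)$ is a nonzero fixed point for the two sequences $(\bar z_n)$ and $(z_n)$. This contradicts Lemma \ref{lem:fixed} and proves the claim.

It follows that $\max(\rho,\delta)$ is Lipschitz on the upper half-plane for every $\delta>0$. So $\rho$ is uniformly continuous, and its boundary function is a continuous density for $H$. Near each point of $\Ub$, the function $G$ is Lipschitz, so the limits $G_\pm(E)$ exist. Lemma \ref{lem:harnack}, applied to $z_n=E+\ii/n$, shows that $D(E)$ is invertible.

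If $1$ is in the spectrum of a contraction, then it is a boundary point of the spectrum, and hence an approximate eigenvalue. A sequence of approximate fixed points of $\Phi_{z,z'}$ of norm one defines a nonzero fixed point in $\B_\infty$. We apply Lemma \ref{lem:fixed} to sequences approaching $z$ and $z'$ vertically. It excludes such a fixed point when $z\ne z'$, which proves (2). When $z=z'$, it excludes a fixed point on which $\mu_E$ vanishes. Together with \eqref{eq:invariant}, this proves (3).

Finally, the derivative of $G\mapsto G-\Ec((z-H'-G)^{-1})$ at $(z,G)=(E,G_+(E))$ is $b\mapsto b-\Ec(R_+bR_+)$. This map is similar to $1-\Phi_{E-\ii0,E+\ii0}$, so it is invertible by (2). The analytic implicit function theorem shows that $G_+$ is real analytic, and so is $G_-=G_+^*$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:lower}}

Apply Proposition \ref{prop:dyson} with $V$ equal to the set of bonds at $x$. Let $z=E+\ii\eta$ and $Y=z-H_{\Lambda\setminus\{x\}}-G(z)$. Then $\|G\|\le d\kappa$ and $\im Y\ge\eta$. The operator $Y$ lies in $\A_{x^\perp}$, so it commutes with $s_x$ and is independent of it. Since $R=(Y-s_x)^{-1}$, we have
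$$W:=\Ec_{x^\perp}\big((z-H_\Lambda)^{-1}\big)=\int_{-2}^2(Y-y)^{-1}\frac{\sqrt{4-y^2}}{2\pi}\,dy .$$
The quadratic equation for the Cauchy transform of the semicircle law gives $1+W^2=WY$. By Proposition \ref{prop:dyson} with $V=\{x\}$, we have $\|W\|\le1$. So $\Delta=-\im W$ satisfies $0\le\Delta\le1$.

Let $\Pi$ be the spectral projection of $H_{\Lambda\setminus\{x\}}$ for $[E-\delta,E+\delta]$, and let $\xi$ be a unit vector in its range. Then $\|Y\xi\|\le2\delta+d\kappa=2-\delta$, and
$$1+\langle W^*\xi,W\xi\rangle=\langle W^*\xi,Y\xi\rangle .$$
Put $t=\|W^*\xi\|$, which is nonzero by this identity. Since $W=W^*-2\ii\Delta$, we obtain
$$2t\le1+t^2\le(2-\delta)t+2t\|\Delta\xi\| .$$
Hence $\langle\xi,\Delta\xi\rangle\ge\|\Delta\xi\|^2\ge\delta^2/4$. It follows that $\tau(\Delta)\ge\tau(\Pi\Delta\Pi)\ge\frac{\delta^2}4\tau(\Pi)$, as required. \qed

\subsection{Proof of Lemma \ref{lem:entropy}}

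Fix $\alpha\in(0,1)$ so small that $e'=e/(1-\alpha)$ lies in $(-e_*,e_*)$. Remove the first $k=\lfloor\alpha L^d\rfloor$ sites of $\Lambda_L$ in lexicographic order, and call the remaining set $\Lambda'$. Each site lies on at most $d$ bonds at the moment when it is removed. Letting $\eta\downarrow0$ in Lemma \ref{lem:lower} and iterating, we get
$$\rho_L\ge\Big(\frac{\delta^2}{4\pi}\Big)^k\,1_{[-\delta,\delta]}^{*k}*\nu_{\Lambda'} .$$
This holds first as an inequality of measures, and then pointwise because both sides are continuous for $k\ge2$. For $|y|\le k\delta/2$ we have $1_{[-\delta,\delta]}^{*k}(y)\ge(\delta/2)^{k-1}$, as one sees by keeping the $j$-th partial sum within $\delta/4$ of $jy/k$. Thus, with $c=c(\delta)>0$,
\begin{equation}\label{eq:window}
\rho_L(E_L)\ge c^k\,\tau(\Pi),\qquad\Pi=1_{[E_L-k\delta/2,\,E_L+k\delta/2]}(H_{\Lambda'}).
\end{equation}

Fix a large $m$, and cover all but $o(L^d)$ sites of $\Lambda'$ by disjoint cubes of side $m$ contained in $\Lambda'$. On each cube, take the Gibbs state with mean energy $m^de'$. It exists by \eqref{eq:pressure}. Let $\gamma$ be the state whose density with respect to $\tau$ is the product of these Gibbs densities.

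In the state $\gamma$, terms which do not lie in a cube have mean zero, and distant terms are uncorrelated. So $H_{\Lambda'}$ has mean $E_L+o(L^d)$ and variance $O(L^d)$. By Chebyshev's inequality, $\gamma(\Pi)\to1$. Monotonicity of relative entropy gives
$$\gamma(\Pi)\log\frac1{\tau(\Pi)}\le S(\gamma\|\tau)+\log2 .$$
By \eqref{eq:pressure}, the contribution of one cube to $S(\gamma\|\tau)$ is
$$\sup_\beta\big(-\beta m^de'-\log\tau(e^{-\beta H_{\Lambda_m}})\big)\le-m^d\min_\pm\mathsf s(e'\pm C/m).$$
Combining these bounds with \eqref{eq:window}, we obtain
$$\liminf_{L\to\infty}L^{-d}\log\rho_L(E_L)\ge\alpha\log c+(1-\alpha)\min_\pm\mathsf s(e'\pm C/m).$$
Let $m\to\infty$, and then $\alpha\to0$. The claim follows from the continuity of $\mathsf s$. \qed

\subsection{Comments and further questions}

Connectedness cannot be dropped. If $\I_1=\emptyset$ and the graph is disconnected, then the energy of each component is conserved separately.

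Our results have three restrictions. First, the graph is fixed while $n\to\infty$, and the compactness arguments give no rate in $n$ and no control of $C$ in terms of the graph. Second, the observables are polynomials in the SYK terms. Third, we make no claim at energies where $\rho$ vanishes. For the lattice models of Theorem \ref{thm:lattice}, all such energies in the spectrum lie within distance $6$ of an edge.

We end with three questions.
\begin{enumerate}
\item If $h=0$, is $\rho$ positive on the whole interior of the spectrum for every connected graph?
\item Does Theorem \ref{thm:main} hold in the double-scaled regime $0<\lambda_{i,j}<\infty$ of \cite{LS26}? Lemma \ref{lem:cov}, and with it the Dyson equation, is not available there.
\item For the lattice model, how does the best constant in Theorem \ref{thm:limit} grow with $L$?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AD09} B. Abadie and K. Dykema, Unique ergodicity of free shifts and some other automorphisms of $C^*$-algebras, \emph{J. Operator Theory} 61 (2009).

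\bibitem{AEK20} J. Alt, L. Erd\H{o}s and T. Kr\"uger, The Dyson equation with linear self-energy: spectral bands, edges and cusps, \emph{Doc. Math.} 25 (2020).

\bibitem{AS19} N. Anantharaman and M. Sabri, Quantum ergodicity on graphs: from spectral to spatial delocalization, \emph{Ann. of Math.} 189 (2019).

\bibitem{BES21} Z. Bao, L. Erd\H{o}s and K. Schnelli, Equipartition principle for Wigner matrices, \emph{Forum Math. Sigma} 9 (2021).

\bibitem{BKM26} A. Basu, P. K. Kothari and S. Midha, Sharp bounds on ground state energy of the SYK model, arXiv:2607.27185.

\bibitem{BML19} M. Bellitti, S. Morampudi and C. R. Laumann, Hamiltonian dynamics of a sum of interacting random matrices, arXiv:1908.02263.

\bibitem{BLS26} C. Bordenave, C. Letrouit and M. Sabri, Quantum mixing on large Schreier graphs, arXiv:2601.14182.

\bibitem{BS94} M. Bo\.zejko and R. Speicher, Completely positive maps on Coxeter groups, deformed commutation relations, and operator spaces, \emph{Math. Ann.} 300 (1994).

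\bibitem{CC26} M. Caspers and E. Chen, Strongly convergent matrix models for $q$-Gaussian algebras, arXiv:2607.15100.

\bibitem{CH25} J. T. Chalker and D. Hahn, Chaotic many-body quantum dynamics, spectral correlations, and energy diffusion, arXiv:2510.02198.

\bibitem{CC21} I. Charlesworth and B. Collins, Matrix models for $\varepsilon$-free independence, \emph{Arch. Math.} 116 (2021).

\bibitem{CGV24} C.-F. Chen, J. Garza-Vargas and R. van Handel, A new approach to strong convergence II. The classical ensembles, arXiv:2412.00593.

\bibitem{CEH26} G. Cipolloni, L. Erd\H{o}s and J. Henheik, On a Rosenzweig--Porter-type model, arXiv:2607.02446.

\bibitem{CES21} G. Cipolloni, L. Erd\H{o}s and D. Schr\"oder, Eigenstate thermalization hypothesis for Wigner matrices, \emph{Comm. Math. Phys.} 388 (2021).

\bibitem{CL02} J. Crisp and M. Laca, On the Toeplitz algebras of right-angled and finite-type Artin groups, \emph{J. Aust. Math. Soc.} 72 (2002).

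\bibitem{Da26} E. Davis, Finite-order independence: stability, lifting, and strong convergence, arXiv:2611.41877.

\bibitem{De91} J. M. Deutsch, Quantum statistical mechanics in a closed system, \emph{Phys. Rev. A} 43 (1991).

\bibitem{HK01} N. Higson and G. Kasparov, $E$-theory and $KK$-theory for groups which act properly and isometrically on Hilbert space, \emph{Invent. Math.} 144 (2001).

\bibitem{Ka68} T. Kato, Smooth operators and commutators, \emph{Studia Math.} 31 (1968).

\bibitem{Ki15} A. Kitaev, A simple model of quantum holography, talks at KITP, 2015.

\bibitem{Le99} F. Lehner, Computing norms of free operators with matrix coefficients, \emph{Amer. J. Math.} 121 (1999).

\bibitem{LS26} W. Liu and H. Shen, Limit joint distributions of SYK models with partial interactions, mixed $q$-Gaussian models and asymptotic $\varepsilon$-freeness, arXiv:2602.00789.

\bibitem{ML19} S. C. Morampudi and C. R. Laumann, Many-body systems with random spatially local interactions, arXiv:1808.08674.

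\bibitem{Mo16} T. Mori, Weak eigenstate thermalization with large deviation bound, arXiv:1609.09776.

\bibitem{PK25} K. Pollock, J. D. Kroth, N. Pagliaroli, T. Iadecola and J. Riddell, Energy dynamics in a class of local random matrix Hamiltonians, arXiv:2502.05045.

\bibitem{SY93} S. Sachdev and J. Ye, Gapless spin-fluid ground state in a random quantum Heisenberg magnet, \emph{Phys. Rev. Lett.} 70 (1993).

\bibitem{Sh99} D. Shlyakhtenko, $A$-valued semicircular systems, \emph{J. Funct. Anal.} 166 (1999).

\bibitem{Sr94} M. Srednicki, Chaos and quantum thermalization, \emph{Phys. Rev. E} 50 (1994).

\bibitem{SHU21} S. Sugimoto, R. Hamazaki and M. Ueda, Test of eigenstate thermalization hypothesis based on local random matrix theory, arXiv:2005.06379.

\end{thebibliography}

\end{document}
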